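# Booms and busts among (limited) forward looking players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether foresight can make adaptive players worse off in a game that myopic players solve efficiently. We study Mengel's (2008) learning model with one-round histories, two-period foresight and one memory per player role. The stage game is a stag hunt in which each player gains when the other hunts stag. Interactions last at least five rounds, and samples are large, but small relative to memory. We show that only four conventions can be stochastically stable: always stag, always hare, win-stay lose-shift, and a cycle that alternates between the two pure equilibria. Each has an explicit radius, and only those of largest radius survive. In an open set of games the cycle is uniquely selected although stag is both payoff dominant and risk dominant. In those games myopic players learn to hunt stag, while forward looking players hunt hare every second round.

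Keywords: Learning, Limited Foresight, Stochastic Stability, Coordination, Cycles.
JEL-Classification: C72, C73.

# 1 Introduction

Equilibrium selection in coordination games is usually posed as a choice between efficiency and safety. Myopic learners who make rare mistakes end up at the risk dominant equilibrium (Kandori, Mailath and Rob, 1993; Young, 1993). Mengel (2008) lets learners condition their beliefs on recent play and plan a few rounds ahead, and argues that this can shift the outcome to the efficient equilibrium. From this perspective there seems to be nothing to ask when the same equilibrium is both efficient and risk dominant.

In this paper we ask whether limited foresight can spoil coordination even then. Learners who condition on histories have more than two conventions to choose from, since they can attach a different equilibrium to each history. All of these conventions have to be compared.

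We do so for histories of length one and foresight of two periods, the benchmark case in Mengel's proofs on stochastic stability. We assume one memory per player role, interactions of $T\ge5$ rounds, large samples, and a memory of at least $30T$ times the sample size. The game is any symmetric stag hunt in which even a hare hunter prefers that the partner hunt stag, as in Aumann (1990).

We find that selection is governed by four explicit numbers (Proposition 1). In an open set of games in which stag is both payoff and risk dominant, the unique long-run convention is a deterministic cycle (Proposition 2). A round of joint stag hunting (a boom) is followed by a round of joint hare hunting (a bust), and conversely. Myopic players with the same memories select stag in these games (Proposition 3). One more period of foresight thus costs both players about half of the gain from efficient coordination.

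The closest earlier result is Proposition 4 of Mengel (2008). It states that forward looking players with large samples select the efficient equilibrium when the other one is risk dominant. In the version of the model studied here that conclusion holds at most for part of those games (Section 3.3).

Other models with foresight, such as Matsui and Matsuyama (1995) and Blume (2004), support risk dominance. Norman (2006) and Jindani (2022) give learning rules that select efficient equilibria of repeated games, and Wang and Wu (2026) obtain a max-min selection. That learners who recognize patterns *can* converge to alternation is known from Sonsino (1997) and Vanderschraaf and Skyrms (2003). Meylahn and Janssen (2022) compute best responses among memory-one strategies in $2\times2$ games. Steiner (2008) obtains coordination cycles among fully rational players in a dynamic global game. We know of no earlier result in which adaptive play uniquely selects a cycle over an equilibrium that is both payoff and risk dominant.

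Our proofs borrow Young's (1993) device of holding a sample fixed, and Ellison's (2000) ideas of a radius and of step-by-step evolution. As in Nöldeke and Samuelson (1993) and Hart (2002), behavior off the path of play is decisive.

Section 2 sets up the model and Section 3 contains the results. Section 4 treats myopic players and the limits of the analysis, and Section 5 concludes. All proofs are in the Appendix.

# 2 The Model

**The Game:** Players 1 (she) and 2 (he) meet in a sequence of interactions of $T$ rounds each. In every round they choose stag ($S$) or hare ($H$), with payoffs

$$\begin{array}{|c|c|c|}\hline & S & H\\ \hline S & \lambda,\lambda & 0,\theta\\ \hline H & \theta,0 & \delta,\delta\\ \hline\end{array}\qquad \lambda>\theta>\delta>0. \tag{1}$$

We measure payoffs in units of $\lambda-\theta+\delta$ and put

$$r=\frac{\delta}{\lambda-\theta+\delta}\in(0,1),\qquad e=\frac{\theta-\delta}{\lambda-\theta+\delta}>0 .$$

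Stag is risk dominant if $r<1/2$. The externality $e$ has no effect on one-shot best responses.

**Histories and Memory:** The history in a round is the action profile of the previous round, with player 1's action first. In round 1 it is $\varnothing$. We call $SH$ and $HS$ *mismatches*. For each of the five histories, each player remembers the opponent's actions at its last $m$ occurrences. This is Mengel's model with $h=1$ and one individual per class. Equivalently, the members of a class share their records, as in Young (1993).

**Beliefs:** In every round each player draws, independently for each history, a random sample of $\rho$ of these $m$ entries without replacement. Her belief at that history is the frequency of $S$ in the sample. We write

- $x$ for her belief after $SS$ and $d$ for her belief after $HH$,
- $y$ for her belief after she alone chose $S$,
- $z$ for her belief after the opponent alone chose $S$,
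- $p$ for her belief at the current history.

With subscripts for players, $y_1$ and $z_2$ are drawn at $SH$, and $y_2$ and $z_1$ at $HS$.

**Action Choice:** Foresight is $k=2$. A player picks the pair of actions that maximizes her expected payoff over this round and the next, and carries out the first of them. In round $T$ only that round counts. Ties are broken at random.

The best one-round payoff against a belief $q$ is $r+F(q)$, where

$$F(q)=eq+\max\{q-r,0\}.$$

Before the last round the advantage of $S$ over $H$ is therefore

$$G=p-r+F(q_S)-F(q_H),\qquad q_S=px+(1-p)y,\quad q_H=pz+(1-p)d. \tag{2}$$

In the last round it is $p-r$.

**State:** A state consists of the ten memories, the round number and the current history. In every round each player independently *trembles* with probability $\varepsilon$ and then chooses an action uniformly at random. The resulting Markov chain has a unique stationary distribution $\mu^\varepsilon$.

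**Definition** A state $s$ is *stochastically stable* if $\lim_{\varepsilon\to0}\mu^\varepsilon(s)>0$.

**Standing Assumption:** Throughout, $T\ge5$, $m\ge30T\rho$ and $\rho\ge\rho_0$, where $\rho_0$ is a sufficiently large number that depends only on the payoffs.

**Techniques:** Let $L=\lceil\varepsilon^{-3}\rceil$. A set of states is *reached from $s$ at cost $n$* if, for all small $\varepsilon$, the process started at $s$ visits it within $2L$ rounds with probability at least a positive constant times $\varepsilon^n$. Unlike the usual resistance, this cost ignores isolated trembles for which one only has to wait.

# 3 Results

## 3.1 Conventions

A *convention* $\sigma$ assigns to each non-empty history one action, to be taken by both players. We need the following ones.

| | after $SS$ | after $SH$ | after $HS$ | after $HH$ |
|---|---|---|---|---|
| Stag | $S$ | $S$ | $S$ | $S$ |
| Hare | $H$ | $H$ | $H$ | $H$ |
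| Cycle | $H$ | $H$ | $H$ | $S$ |
| Pavlov | $S$ | $H$ | $H$ | $S$ |
| One-sided | $S$ | $S$ | $H$ | $S$ |
| Grim | $S$ | $H$ | $H$ | $H$ |

The first four are the *main* conventions. Pavlov is the win-stay lose-shift rule of Nowak and Sigmund (1993). "One-sided" includes its mirror image. If $\lambda<2\delta$, "Grim" includes the variants that prescribe $S$ after one or both mismatches.

An *error* is an entry, in one of the eight memories of non-empty histories, that differs from the action prescribed by $\sigma$. Let $[\sigma]$ be the set of states with at most 18 errors.

For $\beta>0$ and $a\in(0,1)$, let $\varphi(\beta,a)$ be the unique $c\in(0,1)$ with $c+\beta c(1-c)=a$. Note that $\varphi(\beta,a)<a$. Let $c_1,c_2,c_3\in(0,1)$ solve, respectively,

$$\begin{aligned}c+F(2c-c^2)-F(1-c)&=r,\\ c+F(c)-F((1-c)^2)&=1-r,\\ c+F(1)-F((1-c)^2)&=1-r.\end{aligned}\tag{3}$$

All three left-hand sides are strictly increasing in $c$.

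**Definition** The *radii* of the conventions are

$$\begin{aligned}R(\text{Stag})&=\min\{\varphi(1+e,1-r),\tfrac12\},& R(\text{Hare})&=\min\{\varphi(e,r),\tfrac12\},\\ R(\text{Cycle})&=\min\{\varphi(e,1-r),r\},& R(\text{Pavlov})&=\min\{c_1,c_2,r,1-r\},\end{aligned}$$

and $R(\text{One-sided})=\min\{c_3,\varphi(1+e,r)\}$. Let $B(\sigma)$ be the set of states with fewer than $\rho R(\sigma)$ errors.

**Lemma 1** *Let $\sigma$ be a main convention or One-sided. At every state in $B(\sigma)$ and every non-empty history, both players strictly prefer to follow $\sigma$, whatever samples they draw.*

**Proof.** Appendix. ■

**Lemma 2** *From every state, the union of the sets $[\sigma]$ over the conventions listed above is reached at cost 0.*

**Proof.** Appendix. ■

The next lemma shows how conventions are left.

**Lemma 3** *If $R(\sigma)<1/2$, then from every state in $[\sigma]$ a set $[\sigma']$ is reached at cost $\lceil\rho R(\sigma)\rceil$, as follows.*

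1. *From Pavlov one reaches One-sided or Cycle.*
2. *From Cycle one reaches Hare.*
3. *From Hare one reaches One-sided.*
4. *From Stag one reaches every main convention if $\lambda\ge2\delta$, and Hare if $\lambda<2\delta$.*
5. *From One-sided one reaches either Stag or the conventions in item 4.*

*Moreover, there is $g<R(\text{Hare})$, depending only on the payoffs, such that from Grim one reaches Stag, One-sided or Hare at cost $\lceil\rho g\rceil$.*

**Proof.** Appendix. ■

## 3.2 Stochastically Stable States

**Proposition 1** *In every game (1), under the standing assumption, each stochastically stable state lies in $B(\sigma)$ for a main convention $\sigma$ of largest radius.*

**Proof.** Appendix. ■

If only one main convention has the largest radius we say that it is *selected*. By Lemma 1 it then describes long-run play in every round after the first. Proposition 1 decides every game without such a tie. The following sufficient conditions are easier to read.

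**Proposition 2** *Let $\gamma=(3-\sqrt5)/2\approx0.382$. Under the standing assumption:*

1. *Cycle is selected if $\gamma<r<1/2$ and $e\,r(1-r)\le1-2r$.*
2. *Stag is selected if $(1+e)\,r(1-r)<1-2r$.*
3. *Hare is selected if $e\,r(1-r)<2r-1$.*
4. *For each $r$, Pavlov is selected if $e$ is large enough.*

**Proof.** Appendix. ■

The intuition for the first part is that foresight makes errors count twice under a constant convention. Under Stag, a player who doubts what follows $SS$ risks a loss today. By choosing $S$ she is also likely to face the same doubt tomorrow, whereas $H$ takes her to a history that she still trusts. Under Hare, a player who has seen her lone $S$ being followed has two reasons to repeat it: her opponent may join her today, and he may do so tomorrow.

Cycle largely avoids both effects. In a bust, conforming brings a boom next round and trying $S$ brings another bust. In a boom, the next round is expected to be a bust whatever one does, so little is at stake beyond the present round.

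## 3.3 Examples

| $(\lambda,\theta,\delta)$ | risk dominant | $R$(Stag) | $R$(Hare) | $R$(Cycle) | $R$(Pavlov) |
|---|---|---|---|---|---|
| $(6,2,1)$ | $S$ | **0.50** | 0.17 | 0.20 | 0.20 |
| $(8,4,3)$ | $S$ | 0.32 | 0.39 | **0.43** | 0.40 |
| $(7,5,3)$ | $H$ | 0.19 | **0.50** | 0.31 | 0.39 |
| $(9,8,2)$ | $H$ | 0.09 | 0.27 | 0.12 | **0.33** |

In the second game forward looking players alternate between payoffs of 8 and 3, while myopic players earn 8 (Section 4.1).

The last two games satisfy the payoff conditions of Mengel's (2008) Proposition 4. In the fourth game foresight does overturn risk dominance, since Pavlov yields stag from round 3 on at the latest. In the third game Hare is selected for all large $\rho$. The conclusion of that proposition therefore does not hold in general with one memory per role and $m\ge30T\rho$.

# 4 Extensions

## 4.1 Myopic Players

One might suspect that the cycle is caused by history-dependent beliefs alone. It is not.

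**Proposition 3** *Keep the model and the standing assumption, but let $k=1$. If $r<1/2$, then in every stochastically stable state both players choose $S$ at every non-empty history. If $r>1/2$ the same holds for $H$.*

**Proof.** Appendix. ■

## 4.2 Ties and Other Parameters

Proposition 1 does not break ties, and ties occur on a set of games with non-empty interior. If $r\le\gamma$ and $e\,r(1-r)\le1-2r<(1+e)\,r(1-r)$, then Cycle and Pavlov share the largest radius $r$. We do not determine which of them is stochastically stable there.

We also make no claim about $\theta\le\delta$, longer histories or horizons, shorter memories, or larger populations with private memories.

# 5 Conclusions

In the stag hunts studied here, the outcome of learning with two-period foresight depends on an externality that is irrelevant to one-shot incentives. It need not be a single equilibrium of the stage game, and it can be worse for both players than the outcome of myopic learning. Whether longer histories lead to longer cycles is left open.

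# A Appendix: Proofs

Constants in $O(\cdot)$ and $\lesssim$ may depend on everything except $\varepsilon$. The function $F$ is strictly increasing with slope at most $1+e$, and $F(1)=1+e-r>1-r$. The condition $\lambda\ge2\delta$ is equivalent to $F(1)\ge r$, that is, to $e\ge2r-1$. If it fails, then $r>1/2$ and $R(\text{Hare})=1/2$, while all other radii are at most $1-r$.

**Proof of Lemma 1**

**Proof.** Fix a player and her samples. Her beliefs $x,y,z,d$ differ from their conventional values by a total of $c<R(\sigma)\le1/2$. Let $t\le c$ be the difference at the current history. We have $c<r$ if $\sigma$ ever prescribes $H$, and $c<1-r$ if it ever prescribes $S$. This settles the last round.

For earlier rounds we use the following fact. If $c<\varphi(\beta,a)$ and $Q\le\max\{(1-t)c,\;t(1+c-2t)\}$, then

$$t+\beta Q\le c+\beta c(1-c)<a. \tag{4}$$

The second inequality holds by the definition of $\varphi$, and it implies $\beta c<1$. For the two bounds on $Q$, the slack in the first inequality is $(c-t)(1-\beta c)$ and $(c-t)(1+\beta(1-c-2t))$. Both are non-negative, since $1-c-2t\ge-c$.

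*Hare.* At the history of $y$ we have $q_S\le t(c-t)+(1-t)t$. At the other histories $q_S\le t^2+(1-t)(c-t)\le(1-t)c$. Since $q_S\le c<r$, (4) gives $G\le t-r+eq_S<0$.

*Stag.* The same bounds hold for $1-q_S$, with $x$ and $y$ interchanged. Hence $G\ge1-r-t-(1+e)(1-q_S)>0$.

*Cycle.* Where $H$ is prescribed, $q_S\le c\le1-c\le q_H$, so $G\le c-r<0$. At $HH$ we have $q_H=(1-t)(z+t)\le(1-t)c<r$. So $G\ge1-r-t-eq_H>0$ by (4).

*Pavlov.* Where $H$ is prescribed, $q_S\le2c-c^2$ and $q_H\ge1-c$, so $G<0$ because $c<c_1$. Where $S$ is prescribed, $q_S\ge(1-c)^2$ and $q_H\le c$, so $G>0$ because $c<c_2$.

*One-sided.* Where $S$ is prescribed, $q_S\ge(1-c)^2$, so $G>0$ because $c<c_3$. At $HS$ player 1 has $1-q_H\le(1-t)c$, so $G\le t-r+(1+e)(1-t)c<0$ by (4). Player 2 has $q_S-q_H\le(2c-c^2)-(1-c)\le c(1-c)$ there, so $G\le c-r+(1+e)c(1-c)<0$. ■

**Trembles in memory**

Let $N_t$ be the number of entries in the ten memories at time $t$ that were produced by trembles after time 0.

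**Lemma 4** *Uniformly in $t$ and in the initial state, $\Pr(N_t\ge n)=O(\varepsilon^{n-15})$. Moreover, in any $L$ consecutive rounds every history occurs at least $m$ times, except with probability smaller than any power of $\varepsilon$.*

**Proof.** In each interaction any given profile is played in round 1 with conditional probability at least $\varepsilon^2/4$. A binomial tail bound gives the second claim.

We may therefore assume that all entries counted by $N_t$ were made after $t_0=\max\{t-L,0\}$. For each history $w$ and each $j$, draw in advance the trembles at the $j$-th visit to $w$ after $t_0$. These draws are independent. The entries in question come from the last $m$ or fewer visits to each history, and there are at most $(L+1)^5$ possible vectors of visit counts. For each fixed vector, the probability that these at most $10m$ draws contain $n$ trembles is $O(\varepsilon^n)$. A union bound finishes the proof. ■

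In particular, with probability $1-o(1)$ we have $N_t\le18$ for all $t\le2L$.

**Plans**

We construct transitions by *plans*. A plan intervenes a bounded number of times, with a bound independent of $\varepsilon$, and otherwise lets the process run. There are three kinds of intervention.

- To *dictate* a round is to prescribe samples and best responses, with no tremble. This has probability bounded away from zero.
- A *paid tremble* is a dictated round in which one player trembles to a prescribed action. This has probability of order $\varepsilon$.
- A *free tremble* is the requirement that the next tremble, whenever it comes, is made by a prescribed player alone, to a prescribed action, in a prescribed round of an interaction. This has probability bounded away from zero.

We twice use a variant of the last kind. Suppose that both players are sure to choose the same fixed action at all histories outside a set $Z$, and that $Z$ can be entered only by trembles. Then every round before the last is equally likely to lead into $Z$. So the next entry into $Z$ falls in any prescribed round $2,\dots,T$ with probability bounded away from zero.

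Consider the process in which dictated rounds and paid trembles are forced. Lemma 4 holds for its unforced trembles, with the same proof. Conditioning on boundedly many requirements of the third kind preserves events of probability $1-o(1)$. Each wait for a history takes $O(\varepsilon^{-2})$ rounds in expectation. We may thus assume that a plan ends within $L$ rounds, and that the memories never hold more than 18 unforced trembles. A plan with $n$ paid trembles then gives a transition of cost $n$.

A sample is *pure* if its entries agree. We identify pure samples with actions and with the beliefs $1$ and $0$. By (2), if a player's samples are pure, then before the last round:

- **(S)** she answers $p=1$ with $S$ unless $(x,z)=(0,1)$, in which case she plays $H$;
- **(H)** she answers $p=0$ with $H$ unless $(y,d)=(1,0)$ and $\lambda\ge2\delta$, in which case she can play $S$.

In the last round she answers each action with the same action.

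A pure sample is *recent* if it can be drawn from the newest half of the memory. Every memory has a recent pure sample, and this sample stays available for the next $15T\rho$ visits to its history.

Suppose that $a$ is recent at $w$ for one player, and that both players can answer $a$ with $a$ there. To *lock $w$ at $a$*, dictate that this player chooses $a$ at the next $\rho$ visits, and that both do so at the following $m$ visits. Both memories at $w$ then contain only $a$.

A history is *$a$-settled* if at most 40 entries in its two memories differ from $a$. It is *rigid* if, in addition, both players strictly prefer $a$ there for all samples. For large $\rho$, (2) gives:

- **(R1)** At an $H$-settled history a player strictly prefers $H$ if her $y$-history is $H$-settled, or $HH$ is $S$-settled, or $\lambda<2\delta$, or the round is the last.
- **(R2)** At an $S$-settled history a player strictly prefers $S$ if her $z$-history is $H$-settled, or $SS$ is $S$-settled.

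Suppose a plan has settled the four non-empty histories according to a listed convention $\sigma$, leaving only a few errors besides unforced trembles. They are then rigid. By Lemma 4, after $L$ more rounds the state is in $[\sigma]$ with probability $1-o(1)$.

**Lemma 5** *Let $Z$ be a set of histories containing both mismatches. Suppose that at each history in $Z$ the sample $H$ is recent for some player. Suppose also that, while the plan runs, a player who can draw $H$ at a history in $Z$ can play $H$ there. Then all of $Z$ can be $H$-settled at cost 0. The second hypothesis holds if $y_1=0$ and $y_2=0$ are recent at the start.*

**Proof.** Start locking all histories in $Z$ at $H$. The only difficulty is that some locks end before others.

Suppose that a history $w$ whose lock has ended occurs, and that some player could voluntarily choose $S$ there. By (R1) the round is not the last, and her $y$-history is still in its first lock. Dictate $S$ for her and $H$ for the opponent, and dictate $H$ for both at the next $m$ visits to $w$. This puts a single $S$ into memory at $w$, which is erased before another is dictated there. It also produces a visit to a history in its first lock. Hence it happens only boundedly often, and $w$ stays settled.

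If $y_i=0$ is recent at the start, the locks keep it available throughout, and (H) gives the second hypothesis. ■

**Proof of Lemma 2**

**Proof.** Assume first that $\lambda\ge2\delta$.

*Step 0: two properties.* Suppose $x=1$ is recent for neither player. We show that $x=1$ can be made recent for some player at cost 0, unless the recent samples satisfy:

- (a) no player has both $y=1$ and $d=0$;
- (b) at no mismatch do both players have the sample $S$.

For each player and history, list the recent pure samples. Finish the current interaction. Suppose some interaction can be played with listed samples, in which a player takes an action that is missing from the opponent's list at that history. Dictate this interaction $\rho$ times and add the action to the list. After at most ten additions no such interaction remains. All listed samples are still available, and the added ones are recent.

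It suffices to show that the final lists satisfy (a) and (b) if neither contains $x=1$. Below, "can" refers to play with listed samples, so $x_1=x_2=0$. First observe:

(∗) If a player's $z$-history can occur before the last round, then $z=0$ is on her list.

Indeed, otherwise she plays $H$ there by (S). The opponent then has $y=0$ and can play $H$ there by (H), which puts $z=0$ on her list.

Suppose (a) fails for player 1. By (H) she can play $S$ at $SS$ and at $HH$ before the last round. Since $x_2=1$ is not listed, $SS$ cannot occur in rounds 2 to 4.

Suppose $HH$ can occur in round 2 or 3. Then $d_2=1$ is listed, but player 2 cannot play $S$ there. By (S), $z_2=0$ is not listed. Yet $SH$ can occur in the next round, contradicting (∗).

So only mismatches can occur in rounds 2 and 3. The rest of this argument is symmetric in the players, so say that $SH$ can occur in round 2. If player 2 could play $H$ there, then $y_1=0$ would be listed and $HH$ could follow. Thus he plays $S$, $y_1=1$ is listed, and player 1 must play $H$. By (S), $z_1=0$ is not listed. Yet $HS$ follows in round 3, contradicting (∗). This proves (a).

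Suppose (b) fails, with $y_1=z_2=1$ listed. By (a), $d_1=0$ is not listed. By (a), (S) and (H), player 2 can play $H$ in every round before the last. Then $HH$ or $SH$ occurs in round 2. In the second case $y_1=0$ is listed, so $HH$ can occur in round 3. His playing $H$ at $HH$ puts $d_1=0$ on the list, a contradiction.

*Step 1.* If at any time during this step $x=1$ is recent, go to Step 3. If (a) or (b) fails, apply Step 0 and go to Step 3. As long as neither happens, apply Lemma 5 to the two mismatches. Its first hypothesis follows from (b) and its second from (a).

*Step 2: both mismatches are $H$-settled.* Using $y=z=0$, both players answer each action with the same action. Every settled history is rigid. Lock $SS$ and $HH$ at samples that are recent for player 1. We obtain Hare, Cycle, Pavlov or Grim.

*Step 3: $x=1$ is recent for some player.* Lock $SS$ at $S$, which (S) allows. From then on both players can answer $S$ with $S$, and all $S$-settled histories are rigid. Whenever $S$ is recent for some player at another history, lock that history at $S$. When no lock is in progress, let $Z$ be the set of remaining histories. On $Z$ the sample $H$ is recent for both players.

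If $Z$ contains both mismatches, apply Lemma 5 to them and go to Step 2. Otherwise say $SH\notin Z$.

If also $HH\notin Z$, we have Stag unless $HS\in Z$. In that case lock $HS$ at $H$, using $d=1$, to obtain One-sided.

If $HH\in Z$, player 1 has $(y,d)=(1,0)$ and can play $S$ on $Z$ before the last round. If $\varnothing\in Z$, let her do so in round 1 of $\rho$ interactions. If not, $Z\subseteq\{HS,HH\}$ is entered only by trembles. Require the next $2\rho$ entries to fall in round 2 and let her play $S$, which leads out of $Z$. In both cases $S$ becomes recent at a history in $Z$. So $Z$ shrinks, and we repeat.

*The case $\lambda<2\delta$.* Now $H$ is always answered with $H$, and $H$-settled histories are always rigid. Lock $SS$ at a sample that is recent for player 1. If this is $S$, all other histories can be locked at recent samples and are then rigid. We obtain Stag, Pavlov, One-sided or Grim.

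If it is $H$, lock at $H$ every history at which $H$ is or becomes recent for some player. When no lock is in progress, let $Z$ be the set of remaining histories. Suppose $Z$ contains a mismatch, say $SH$. Player 2 has $(x,z)=(0,1)$ and can play $H$ on $Z$ before the last round. Let him do so $\rho$ times:

- in round 1, if $\varnothing\in Z$;
- otherwise in round 2, if $HH\in Z$;
- otherwise at $SH$ in round $T-1$, reached by free trembles.

Again $Z$ shrinks. Eventually both mismatches are $H$-settled and Step 2 applies. ■

**Proof of Lemma 3**

**Proof.** *Cleaning.* We first move from $[\sigma]$ to a state without errors, at cost 0. Under $\sigma$'s samples each action is answered with the same action, so we can lock $\varnothing$. All five histories are then rigid. All but at most one of them occur in interactions with at most one tremble, made in round 1. Dictate the next $m$ visits to the exceptional history, if there is one. Then use $m$ free trembles by each player in round 1, followed by $m$ dictated interactions.

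We call a history *on the path* if it now occurs without trembles. Let $n$ be the stated cost and $c=n/\rho$. Wherever no action is specified below, players follow $\sigma$ using its samples.

*Steering.* A free tremble produces a given mismatch in any given round $2,\dots,T$. After each such interaction we dictate $m$ conventional ones, which erase the tremble. We call this *steering*. It works as long as the path is *quiet*, meaning that no sample allows a deviation on the path. By (2), such a deviation requires

$$F(y)-F(d)\ge r\ \text{ where $H$ is played},\qquad F(z)-F(x)\ge1-r\ \text{ where $S$ is played}. \tag{5}$$

To *raise $z_2$*, first steer $SH$ into the last round $n$ times, each time with a paid tremble of player 2 to $S$. This makes $y_1=c$ available. In each use below, this belief makes $S$ a best response for player 1 at $SH$ in round $T-1$ or $T$. Steer $SH$ into that round $\rho$ times and let her play $S$. Then $z_2=1$ is recent, and the old samples are still available.

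*Pavlov.* Suppose the radius is $c_1$ or $r$. Raise $z_2$, using round $T-1$ or $T$ respectively. The path is quiet since $x=d=1$. Locking $SH$ at $S$ gives One-sided.

Suppose the radius is $c_2$ or $1-r$. The history $SS$ is on the path in rounds $3,\dots,T$. Use $n$ paid trembles of player 1 there, one per interaction, to obtain $x_2=1-c$. Player 2 can now play $H$ at $SS$ in round $T-1$ or $T$ respectively. After $\rho$ such interactions $x_1=0$ is recent. Locking $SS$ at $H$ gives Cycle.

*Cycle.* If the radius is $\varphi(e,1-r)$, use $n$ paid trembles of player 1 at $HH$, one per interaction. With $d_2=1-c$, player 2 has $G=1-c-r-F(c(1-c))\le0$ at $HH$.

If the radius is $r$, raise $z_2$ using round $T$, but stop as soon as the path is not quiet. This must happen because $F(1)>1-r$. By (5) it means that player 2 can play $H$ at $HH$.

In both cases let him do so once in each of $\rho$ interactions. Then $d_1=0$, $x_1=0$ and $y_1=y_2=0$ are recent. Lemma 5, applied to the four non-empty histories, gives Hare.

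*Hare.* Since the radius is below $1/2$, it equals $u=\varphi(e,r)$, and $\lambda\ge2\delta$. We have $eu<1$ and $F(u)=eu=r-u(1-eu)<r$. So $F(c)<r$ for large $\rho$.

With $y_1=c$, player 1 has $G=c-r+F(c(1-c))\ge0$ at $SH$. Raise $z_2$ using round $T-1$. By (5), the only possible deviation on the path is by player 2 at $\varnothing$, if $S$ is played there. It becomes possible at the latest when $z_2=1$. As soon as it does, let him play $H$ there $\rho$ times, lock $\varnothing$ at $H$, and resume.

Next steer $SH$ into the last round, where player 2 now plays $S$. Repeat until player 1 has a sample with $F(y_1)\ge r$. This takes at most $\rho$ visits, and the path is quiet until then.

With this sample and $d=0$ she can answer $p=0$ with $S$. Dictate three blocks of $\rho$ interactions.

- In the first she plays $S$ at $HH$ in round 2. This gives $d_2=1$.
- In the second both play $S$ in round 2, he with $x=z=0$. She also plays $S$ at $SS$ in round 3. This gives $d_1=1$ and $x_2=1$.
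- In the third both play $S$ in rounds 2 and 3. This gives $x_1=1$.

Now dictate $m$ interactions in which both play $S$ from round 2 on. These settle $HH$ and $SS$ at $S$ and contain no mismatch. The sample $z_2=1$ is still recent, and locking $SH$ at $S$ gives One-sided.

*One-sided, with radius $\varphi(1+e,r)$.* The path is quiet since $x=d=1$. Steer $HS$ into the last round $n$ times, with paid trembles of player 2, to obtain $z_1=c$. For large $\rho$ we have $c<1-r$, so player 1 has $G=c-r+(1+e)c(1-c)\ge0$ at $HS$. Steer $HS$ into round $T-1$ a further $\rho$ times and let her play $S$. Locking $HS$ at $S$ gives Stag.

*Stag, and One-sided with radius $c_3$.* Use $n$ paid trembles of player 1 at $SS$, one per interaction, to obtain $x_2=1-c$. At $SS$ player 2 then has

$$G=1-c-r-(1+e)c(1-c)\le0\quad\text{or}\quad G=1-c-r+F((1-c)^2)-F(1)\le0,$$

respectively. We now create each missing pure sample by dictating a suitable interaction $\rho$ times.

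(i) Player 2 plays $H$ at $SS$, which gives $x_1=0$. Player 1 then does so with $x=0$ and $d=1$, which gives $x_2=0$. Both can now take either action at $SS$ in round 3. So any non-empty history can be produced in round $4<T$.

(ii) With $(x,z,d)=(0,1,1)$ player 2 can play $H$ at every history. Player 1 thus obtains the sample $H$ everywhere. With these samples she plays $H$ everywhere, so he obtains them too. If $\lambda<2\delta$, lock all histories at $H$ to reach Hare.

(iii) If $\lambda\ge2\delta$, player 1 can play $S$ at every history with $(x,y,d)=(1,1,0)$. In the same way both players obtain the sample $S$ everywhere.

This takes at most $11\rho$ interactions, so both pure samples are now recent in all ten memories.

Let $\sigma'$ be any main convention. With its samples at the non-empty histories, each player can take either action in round 1 by drawing that action at $\varnothing$. Dictate $4m$ interactions that rotate through the four profiles in round 1 and follow $\sigma'$ afterwards. All the samples used are renewed before they expire, and the final state has no errors for $\sigma'$.

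*Grim, with $\lambda\ge2\delta$.* Let $g$ solve $g+F(2g-g^2)=r$. Then $g<\varphi(e,r)$, because $F(2g-g^2)>eg(1-g)$. Also $g<1/2$, because $1/2+F(3/4)>1/2+e/2\ge r$. So $g<R(\text{Hare})$.

Raise $z_2$ using round $T-1$. The path is quiet for large $\rho$, since $x=1$ and $F(g)<r$. Lock $SH$ at $S$. Step 3 in the proof of Lemma 2 now leads to Stag or One-sided.

*Grim, with $\lambda<2\delta$.* Put $g=1-r<1/2=R(\text{Hare})$. We can produce $SS$ in the last round at cost 0. If $S$ is played at $\varnothing$, it is on the path. Otherwise the path is rigid. If some mismatch is followed by $S$, steer it into round $T-1$. If none is, require the next entry into $SS$ to fall in round $T$.

At $n$ such visits let player 1 tremble to $H$. At $\rho$ more, player 2 can play $H$. Lock $SS$ at $H$. Since $HH$ is also $H$-settled, the last part of the proof of Lemma 2 leads to Hare. ■

**Proof of Proposition 1**

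**Proof.** Write $\mu=\mu^\varepsilon$. We use the following standard fact (Norris, 1997, Section 1.7). If $\mu(s)>0$, then $\mu(A)/\mu(s)$ is the expected number of visits to $A$ in one excursion from $s$.

Let $\pi(s,\sigma)$ be the probability of visiting $[\sigma]$ within $2L$ rounds from $s$. Such a visit occurs in one of the first $2L$ excursions. So a single excursion hits $[\sigma]$ with probability at least $\pi(s,\sigma)/(2L)$, and

$$\mu(s)\,\pi(s,\sigma)\lesssim\varepsilon^{-3}\mu([\sigma]). \tag{6}$$

Now let $\sigma$ be a main convention or One-sided. Start in $[\sigma]$ and put $\tau=\varepsilon^{34-\rho R(\sigma)}$. For large $\rho$, $\tau/L\to\infty$. By Lemma 1, leaving $B(\sigma)$ requires $N_t\ge\rho R(\sigma)-18$. By Lemma 4 this happens before time $\tau$ with probability $O(\varepsilon)$.

The same lemmas show that at each time in $[L,\tau]$ the state is in $[\sigma]$ with probability $1-o(1)$. Hence the expected time spent in $[\sigma]$ before leaving $B(\sigma)$ is at least $\tau/2$. For $s\notin B(\sigma)$ this improves (6) to

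$$\mu(s)\,\pi(s,\sigma)\lesssim\varepsilon^{\rho R(\sigma)-37}\mu([\sigma]). \tag{7}$$

Let $R^*\le1/2$ be the largest radius of a main convention, and call the main conventions that attain it *winners*. Put $R(\text{Grim})=g<R^*$.

We also have $R(\text{One-sided})<R(\text{Stag})\le R^*$. Indeed, $R(\text{One-sided})<\min\{r,1-r\}\le1/2$. Moreover $c_3<\varphi(1+e,1-r)$, because for $0<c<1-r$

$$F(1)-F((1-c)^2)>F(1)-F(1-c+c^2)=(1+e)c(1-c).$$

Thus Lemma 3 applies to every convention that is not a winner.

Put $\nu(\sigma)=\varepsilon^{\rho R(\sigma)}\mu([\sigma])$. If $\sigma$ is not a winner, Lemma 3 and (7), summed over $s\in[\sigma]$, give

$$\nu(\sigma)\lesssim\varepsilon^{-38}\max_{\sigma'}\nu(\sigma'),$$

where $\sigma'$ ranges over the successors of $\sigma$ in Lemma 3. In item 4 we take a winner as the successor. This is possible also if $\lambda<2\delta$, since Hare is then the winner.

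Every chain of successors reaches a winner in at most five steps. The longest possible one is Pavlov, Cycle, Hare, One-sided, Stag, winner. Therefore, for large $\rho$ and every $\sigma$ that is not a winner,

$$\mu([\sigma])\lesssim\varepsilon^{\rho(R^*-R(\sigma))-190}\le\varepsilon^4 .$$

Finally, let $s$ lie in $B(\sigma)$ for no winner $\sigma$. By Lemma 2, $\sum_\sigma\pi(s,\sigma)$ is bounded away from zero. Apply (7) to the winners and (6) to the other conventions. This gives $\mu(s)\lesssim\varepsilon^{\rho R^*-37}+\varepsilon\to0$. All the lower bounds on $\rho$ that we have used depend only on $r$ and $e$. ■

**Proof of Proposition 2**

**Proof.** We have $2\gamma-\gamma^2=1-\gamma$ and $\gamma=(1-\gamma)^2$. So each of the first two left-hand sides in (3) exceeds $c$ exactly when $c>\gamma$.

1. Since $r+er(1-r)\le1-r$, we have $R(\text{Cycle})=r$. We always have $R(\text{Hare})<r$. Since $r>\gamma$, we have $c_1<r$. Finally $r+(1+e)r(1-r)>2r-r^2>1-r$, so $R(\text{Stag})<r$.
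2. The condition gives $r<1/2$ and $R(\text{Stag})>r$. The other three radii are at most $r$.
3. The condition gives $r>1/2$ and $R(\text{Hare})>1-r$. The other three radii are at most $1-r$.
4. We have $R(\text{Pavlov})\ge\min\{r,1-r,\gamma\}$ for all $e$. The other three radii tend to zero as $e\to\infty$. ■

**Proof of Proposition 3**

**Proof.** The advantage of $S$ is now $p-r$ in every round. By symmetry assume $r<1/2$. Every history can be locked at any recent sample and is then rigid. So the union of the sets $[\sigma]$ over all sixteen conventions is reached at cost 0.

The conclusion of Lemma 1 holds with radius $1/2$ for Stag and radius $r$ for every other convention. Take a history at which $H$ is prescribed. After $\lceil\rho r\rceil$ paid trembles by one player at successive visits to it, the other can play $S$ there. After $\rho$ more visits it can be locked at $S$. The other non-empty histories remain rigid meanwhile.

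Every convention therefore leads to Stag in at most four steps, each of cost $\lceil\rho r\rceil$. The proof of Proposition 1 applies with Stag as the only winner. ■
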